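\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Qp}{Q_{\mathrm{prop}}}
\newcommand{\Qa}{Q_{\mathrm{any}}}
\DeclareMathOperator*{\argmin}{argmin}

\title{NearestFix: Trading Unlabeled Examples for Equivalence Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the tradeoff between the number $Q$ of proper equivalence
queries and the number $n$ of unlabeled examples, when counterexamples are
drawn from an unknown distribution. If the final classifier is unrestricted,
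then all classes of VC dimension $d\ge2$ can be learned to error $\eps$ if and
only if, up to constants, $Q\ge d\log(1/\eps)$ and
$Q(n+Q)\ge d^2\log(1/\eps)/\eps$. If it must belong to the class, then $Q$
drops from polynomial to logarithmic in $1/\eps$ at the sharp threshold
$n=(d/\eps)\ln(1/\eps)$. Our main tool is an algorithm, NearestFix, that
maintains one hypothesis and accesses the class only through empirical risk
minimization.
\end{abstract}

\section{Introduction}

Many classifiers are improved after they are deployed: users report mistakes,
and a corrected version is released. The classical model of this process is
learning from equivalence queries \cite{angluin88}. The learner proposes a
hypothesis and receives an example on which it errs. A query is \emph{proper}
if it belongs to the class being learned, as it must when every release has to
fit a fixed architecture.

Proper queries can be very weak against adversarial counterexamples. They are
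much stronger when the counterexample is drawn from the data distribution,
conditioned on being a mistake. \citet{angluin17} showed that $O(\log|\cH|)$
proper queries then suffice in expectation for a finite class $\cH$.
\citet{bhatia21} gave simpler algorithms, \citet{chase24} replaced $\log|\cH|$
by the Littlestone dimension, and \citet{braverman26} treated a wider family
of counterexample generators. These learners are given the distribution.

When the distribution is unknown, \citet{gluch21} reach error $\eps$ on a
class of VC dimension $d$ with $d\,\mathrm{polylog}(1/\eps)$ queries, but
their queries are improper majority votes. For proper queries, the general
bounds we know of are $O(\log|\cH|/\eps)$ \cite{bhatia21} and
$\tilde O(d/\eps)$, which follows from work on smoothed data \cite{block24}.
\citet{braverman26} ask what happens if the learner sees the distribution only
through unlabeled examples, and leave open the resulting tradeoff between
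queries and examples. One cannot just run an algorithm for known distributions
on the empirical distribution, because the counterexamples typically fall
outside the sample.

We determine this tradeoff, and find that it depends on what the learner may
output at the end. If any classifier is allowed, the optimal number of proper
queries given $n$ unlabeled examples is, for $d\ge2$,
\[
\Theta\left(d\log\frac1\eps+
\min\left\{d\sqrt{\frac{\log(1/\eps)}{\eps}}\,,~
\frac{d^2\log(1/\eps)}{\eps\,n}\right\}\right).
\]
If the output must also be proper, there is a sharp threshold. Fix $d$ and
write $n=\kappa\ln(1/\eps)/\eps$. The optimal number of queries is of order
$(d/\eps)\log(1/\eps)$ for $\kappa<d-1$, it is $\eps^{-(d-\kappa)+o(1)}$ for
$d-1\le\kappa\le d$, and it is of order $d\log(1/\eps)$ for $\kappa>d$. In the
last range, $O(L)$ queries also suffice for a class of Littlestone dimension
$L$, as they do when the distribution is known.

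Our algorithm corrects the reported mistakes while changing as few predictions
as possible on the unlabeled sample. Penalizing changes of prediction in order
to avoid an ensemble is the technique of SelfieBoost \cite{shalev14}, where it
is applied to labeled data and real-valued scores. A single step of our
algorithm is the rule of \citet{liu02} for learning from positive and
unlabeled examples, applied to the current set of mistakes. Other borrowed
tools are credited where they are used.

\section{The NearestFix Algorithm}

Let $\cH\subseteq\{0,1\}^X$ be a known class of VC dimension at most $d$,
where $d\ge1$, satisfying the usual measurability conditions. A target
$c\in\cH$ and a distribution $\mu$ on $X$ are unknown. For a classifier $f$,
let
\[
A_f=\{x: f(x)\ne c(x)\} \qquad\text{and}\qquad \err(f)=\mu(A_f)~.
\]
The learner receives $n$ independent unlabeled examples from $\mu$. It may
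also query hypotheses $h\in\cH$, adaptively and with repetitions. If
$\err(h)>0$, the answer is a fresh point drawn from $\mu(\cdot\,|A_h)$,
together with its label. If $\err(h)=0$, the learner is told so. In that case
our algorithms stop and output $h$. Such runs succeed, so in the upper bounds
we only need to bound the probability of failing without stopping in this way.

For an unlabeled sample $U$, let $\hat\mu$ be its empirical distribution and
let $\dist_U(f,g)=\hat\mu(\{f\ne g\})$. A batch of $O(d)$ counterexamples
forces every consistent hypothesis to repair most of the current mistakes. It
does not prevent new mistakes elsewhere. The unlabeled sample does: the target
repairs all the mistakes and changes nothing else, so a hypothesis that changes
no more predictions than the target has little room to do harm.

\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
\begin{center}\textbf{\texttt{NearestFix}}\end{center}
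\textbf{Parameters:} sample size $n$, batch size $k$, number of rounds $T$\\
\textbf{Initialization:} draw an unlabeled sample $U$ of size $n$, and pick
any $h_1\in\cH$\\
\textbf{for} $t=1,\ldots,T$\\
\hspace*{1.5em} query $h_t$ for $k$ times, and let $S_t$ be the
counterexamples\\
\hspace*{1.5em} choose
$h_{t+1}\in\argmin\{\dist_U(h,h_t): h\in\cH,~h\text{ is correct on }S_t\}$\\
\textbf{output} $h_{T+1}$
\end{minipage}}
\end{center}

Each round is one call to weighted empirical risk minimization. The points of
$U$ are labeled by $h_t$ and have weight $1$, and the points of $S_t$ have
their true labels and weight $n+1$.

\section{Analysis}

Let $\Qa(d,\eps,n)$ be the least $Q$ with the following property. Every class
of VC dimension at most $d$ has a learner that uses $n$ unlabeled examples and
at most $Q$ proper queries and, for all $\mu$ and $c$, outputs a classifier of
error at most $\eps$ with probability at least $2/3$. Define $\Qp(d,\eps,n)$
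in the same way, with the output required to lie in the class. Throughout,
$\Lambda=\ln(1/\eps)$, and $C$ is a large universal constant whose value may
change between occurrences.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For all $\eps$ below a universal constant, all $d\ge2$ and all
$n\ge0$,
\[
\Qa(d,\eps,n)=\Theta\left(d\Lambda+
\min\left\{d\sqrt{\Lambda/\eps}\,,~\frac{d^2\Lambda}{\eps n}\right\}\right).
\]
\item[(b)] Let $\gamma\in(0,1)$, and let $\eps$ be below a constant that
depends only on $\gamma$. Then
\[
\Qp(d,\eps,n)=
\begin{cases}
\Theta(d\Lambda) & \text{if } n\ge(1+\gamma)\,d\Lambda/\eps~,\\
\Theta_\gamma(d\Lambda/\eps) & \text{if } d\ge2 \text{ and }
n\le(1-\gamma)(d-1)\Lambda/\eps~.
\end{cases}
\]
\item[(c)] For fixed $d\ge1$ and $\kappa\ge0$,
\[
\lim_{\eps\to0}
\frac{\ln\Qp(d,\eps,\lfloor\kappa\Lambda/\eps\rfloor)}{\ln(1/\eps)}
=\min\{1,\max\{0,d-\kappa\}\}~.
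\]
\end{enumerate}
\end{theorem}

We prove the upper bounds, then the lower bounds, and then combine them.

The family $\cA=\{A_h:h\in\cH\}$ has VC dimension at most $d$. By Sauer's
lemma it has at most $(eN/d)^d$ traces on $N\ge d$ points. It follows that the
families $\cA_\cap$ and $\cA_\triangle$ of pairwise intersections and pairwise
symmetric differences have VC dimension $O(d)$. Also, $\cA\subseteq\cA_\cap$.

Call a sample from a distribution $\nu$ \emph{$\eta$-faithful} for a family if
its empirical distribution satisfies
$|\hat\nu(A)-\nu(A)|\le\frac12\max\{\nu(A),\eta\}$ for all members $A$. This
implies
\begin{equation}\label{eqn:faithful}
\hat\nu(A)\le\tfrac32\max\{\nu(A),\eta\}\qquad\text{and}\qquad
\nu(A)\le\max\{2\hat\nu(A),\eta\}~.
\end{equation}
In particular, a member that misses the sample has mass at most $\eta$. We use
two published results.

\begin{fact}[\citet{li01}]\label{fact:lls}
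Let $\eta,\delta\in(0,1/2]$. For a family of VC dimension at most $d$, an
i.i.d.\ sample of size at least $C(d\ln(1/\eta)+\ln(1/\delta))/\eta$ is
$\eta$-faithful with probability at least $1-\delta$.
\end{fact}

\begin{fact}[\citet{adenali24}]\label{fact:three}
Let $R$ be any rule that maps a sample labeled by $c$ to a consistent member
of $\cH$. Apply $R$ to three independent samples of size $k$ from a
distribution $\nu$. The majority vote $g$ of the results satisfies
$\E\,\nu(A_g)\le Cd/k$.
\end{fact}

\subsection*{Upper bounds}

The next lemma says that the error after a step is controlled by the old
mistakes that were left unrepaired.

\begin{lemma}\label{lem:step}
Let $h,h'\in\cH$ satisfy $\dist_U(h',h)\le\dist_U(c,h)$. Then
$\hat\mu(A_{h'})\le2\hat\mu(A_{h'}\cap A_h)$. If in addition $U$ is
$\eta$-faithful for $\cA_\cap$, then
$\err(h')\le6\max\{\mu(A_{h'}\cap A_h),\eta\}$.
\end{lemma}
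\begin{proof}
Two binary classifiers disagree exactly where one of them errs and the other
does not. Hence
\begin{equation}\label{eqn:identity}
\dist_U(h',h)-\dist_U(c,h)=\hat\mu(A_{h'})-2\hat\mu(A_{h'}\cap A_h)~.
\end{equation}
This gives the first claim. The second follows by applying both parts of
\eqref{eqn:faithful}.
\end{proof}

\begin{theorem}\label{thm:nf}
Let $\eps,\delta\in(0,1/2]$, and run NearestFix with
\[
n\ge C\,\frac{d\Lambda+\ln(1/\delta)}{\eps}~,\qquad
k=\lceil C(d+\ln(1/\delta))\rceil~,\qquad T=\lceil\log_2(2/\eps)\rceil~.
\]
With probability at least $1-\delta$, the sample $U$ is $(\eps/6)$-faithful
for $\cA_\cap$ and the output has error at most $\eps$.
\end{theorem}
\begin{proof}
By Fact~\ref{fact:lls}, $U$ is faithful with probability at least
$1-\delta/2$. Fix such a $U$. Let
\[
Z_t=\sup\{\mu(A\,|A_{h_t}): A\in\cA,~A\text{ misses }S_t\}~,
\]
with $Z_t=0$ if the algorithm has stopped. The target is feasible in the
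minimization that defines $h_{t+1}$, so Lemma~\ref{lem:step} gives
\begin{equation}\label{eqn:rec}
\err(h_{t+1})\le\max\{\eps,~6Z_t\,\err(h_t)\}~.
\end{equation}
Let $p=\lceil\log_2(6/\delta)\rceil$. By Fact~\ref{fact:lls}, given the past,
$Z_t\le1/24$ except with probability $24^{-p}$. Since $Z_t\le1$, the
conditional expectation of $(6Z_t)^p$ is at most $2\cdot4^{-p}\le2^{-p}$.

Unroll \eqref{eqn:rec}. If $\err(h_{T+1})>\eps$, then either
$\prod_{t=1}^T6Z_t>\eps$, or for some $j\ge1$ the product of the last $j$ of
these factors exceeds $1$. By Markov's inequality for $p$-th powers, this has
probability at most
\[
(2^{-T}/\eps)^p+\sum_{j\ge1}2^{-pj}\le3\cdot2^{-p}\le\delta/2~.\qedhere
\]
\end{proof}

We turn to the opposite extreme, with no unlabeled data. The following theorem
is the VC analogue of the bound of \cite{bhatia21} for finite classes. Up to
logarithmic factors it follows from \cite{block24}, but we need the exact
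order. The proof embeds the counterexamples in an i.i.d.\ sequence, as is done
in smoothed online learning \cite{haghtalab21,block24}.

\begin{theorem}\label{thm:consistent}
Let $\eps,\delta\in(0,1/2]$ and
$T=\lceil C(d\Lambda+\ln(1/\delta))/\eps\rceil$. Suppose that every query is
proper and is correct on all earlier counterexamples. With probability at
least $1-\delta$, fewer than $T$ queries have error greater than $\eps$.
\end{theorem}
\begin{proof}
Call such queries bad, and let $A_1,A_2,\ldots$ be their error sets. We
generate the answers to the first $T$ bad queries from an i.i.d.\ stream of
points with law $\mu$ and from independent fair coins. At the $s$-th bad
query, keep reading the stream until two new points in $A_s$ have appeared.
The $s$-th coin selects one of them as the answer $x_s$. The other, $x'_s$, is
never shown. The learner's own randomness and all other answers come from an
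independent seed. This produces the correct distribution of answers. Given
everything the learner sees, the points $x'_s$ are independent, with laws
$\mu(\cdot\,|A_s)$.

Let $E$ be the event that there are at least $T$ bad queries. On $E$, let
$p_s=1_{A_s}/\mu(A_s)$. In $L^2(\mu)$ we have $\|p_s\|^2\le1/\eps$ and
$\|\sum_{s\le T}p_s\|\ge\int\sum_{s\le T}p_s\,d\mu=T$. Therefore
\[
\sum_{s<t\le T}\mu(A_t|A_s)\ge\eps\sum_{s<t\le T}\langle p_s,p_t\rangle
\ge\frac\eps2\left(T^2-\frac T\eps\right).
\]
So some $t\le T$ has $\sum_{s<t}\mu(A_t|A_s)\ge2r$, where
$r=(\eps T-1)/4\ge4$. The first such $t$ does not depend on the points $x'_s$.
By Chebyshev's inequality, with conditional probability at least $1/2$ the set
$A_t$ contains at least $r$ of $x'_1,\ldots,x'_{t-1}$. It contains none of
$x_1,\ldots,x_{t-1}$. Thus $\Pr[E]\le2\Pr[F]$, where $F$ is the event that
some $A\in\cA$ and some $t\le T$ have these two properties.

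Each point read lies in the current error set with conditional probability
greater than $\eps$, and reading ends after at most $2T$ such points. By the
Chernoff bound, at most $N=\lceil4T/\eps\rceil$ points are read, except with
probability $e^{-T/2}$. Now fix the stream, the seed, and a trace $I$ of $\cA$
on the first $N$ positions of the stream. The $s$-th pair is determined by the
earlier coins. Whenever a pair meets $I$, the answer avoids $I$ with
conditional probability at most $1/2$. Hence the probability that at least $r$
pairs meet $I$ before any answer falls in $I$ is at most $2^{-r}$. Take a
union bound over the traces, and write $y=\eps T/d$. We obtain
\[
\Pr[E]\le2\,(14y/\eps^2)^d\,2^{-(dy-1)/4}+2e^{-T/2}~.
\]
This is at most $\delta$ because $y\ge C(\Lambda+\ln(1/\delta)/d)$.
\end{proof}

Take $\delta=1/200$, make $200T$ consistent queries, and output one of them at
random. We call this the \emph{consistent learner}. It uses
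$O(d\Lambda/\eps)$ queries and has error at most $\eps$ with probability at
least $0.99$. We may also require all its queries, and hence its output, to be
correct on a given sample labeled by $c$.

If the output may be improper, it pays to stop proper learning at a larger
error $\alpha$ and then combine three hypotheses whose mistakes barely
overlap. The way they are combined goes back to \citet{schapire90}.

\begin{theorem}\label{thm:any}
Let $\eps\le\alpha\le1/2$. A classifier of error at most $\eps$ can be found
with probability at least $2/3$ using $O(d\alpha/\eps)$ proper queries, in
addition to either
\begin{enumerate}
\item[(i)] $O((d/\alpha)\ln(1/\alpha))$ unlabeled examples and
$O(d\ln(1/\alpha))$ proper queries, or
\item[(ii)] no unlabeled examples and $O((d/\alpha)\ln(1/\alpha))$ proper
queries.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (i), let $h_1$ be the output of NearestFix with accuracy $\alpha$ and
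$\delta=0.01$. For a labeled sample $S$, let $R(S)$ be a member of $\cH$ that
is nearest to $h_1$ on $U$ among those correct on $S$. In case (ii), let $h_1$
be the output of the consistent learner with accuracy $\alpha$. Let $R(S)$ be
the output of a new run of that learner, required to be correct on $S$.

Draw two independent samples $S,S'$, each of $k$ counterexamples to $h_1$. Set
$h_2=R(S)$ and $h_3=R(S')$, and write $A_i=A_{h_i}$. With probability at least
$0.97$, we have $\mu(A_1)\le\alpha$ and $\mu(A_2),\mu(A_3)\le6\alpha$. In case
(i) this uses Lemma~\ref{lem:step}.

We claim that
\begin{equation}\label{eqn:pair}
\E\,\mu(A_2\cap A_3\,|A_1)\le Cd/k~.
\end{equation}
Condition on $h_1$ and, in case (i), on $U$. Write $R=R_\omega$, where the
seed $\omega$ generates all the randomness used inside $R$, including answers
to its queries. Let $p_\omega(x)$ be the probability over $S$ that
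$R_\omega(S)$ errs at $x$. The two calls use independent seeds, so both err at
$x$ with probability $(\E_\omega p_\omega(x))^2\le\E_\omega p_\omega(x)^2$.
Moreover, $p_\omega(x)^2$ is at most the probability that the majority of
three independent runs of $R_\omega$ errs at $x$. So \eqref{eqn:pair} follows
from Fact~\ref{fact:three}, applied to each $R_\omega$ under
$\mu(\cdot\,|A_1)$.

Query $h_2$ and $h_3$ once, so that we may assume they have positive error.
One query now yields a labeled example from
$\nu=\frac13\sum_{i=1}^3\mu(\cdot\,|A_i)$. By Fact~\ref{fact:three}, $3k$ more
queries give a classifier $g$ with $\E\,\nu(A_g)\le Cd/k$. Output the
classifier $f$ that equals $h_1$ where $h_1,h_2,h_3$ all agree, and equals $g$
elsewhere. If $f$ errs at $x$, then either all three hypotheses err at $x$, or
$g$ and at least one of them do. On the event above, this gives
\[
\err(f)\le\alpha\,\mu(A_2\cap A_3\,|A_1)+18\alpha\,\nu(A_g)~.
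\]
By Markov's inequality, $\err(f)\le190C\alpha d/k$ with probability at least
$0.97-0.2$. Take $k=\lceil190C\alpha d/\eps\rceil$.
\end{proof}

For a proper output, we need the exact constant in the sample size. We obtain
it by first getting within a constant factor of the desired error, and then
measuring all distances from that fixed hypothesis on a fresh sample. Step~2
below uses a long ghost sample, as in the sharp $\eps$-net theorem of
\citet{komlos92}.

\begin{theorem}\label{thm:sharp}
For every $\gamma\in(0,1)$ there are $C_\gamma,\eps_\gamma>0$ such that, for
all $d\ge1$, $\eps\le\eps_\gamma$ and $n\ge\gamma d\Lambda/\eps$,
\[
\Qp(d,\eps,n)\le Cd\Lambda+C_\gamma\,d\,(1+B)~,\qquad\text{where}\quad
B=\eps^{-d}e^{-(1-\gamma)\eps n}~.
\]
\end{theorem}
\begin{proof}
Choose $\rho\in(0,1/8)$ with $4\rho+\rho\ln(1/\rho)\le\gamma/2$. We use
repeatedly that $\eps n/d\ge\gamma\Lambda$ exceeds any given function of
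$\gamma$ once $\eps_\gamma$ is small enough.

Run NearestFix on $\lfloor\rho n\rfloor$ of the examples. By
Theorem~\ref{thm:nf}, with $Cd\Lambda$ queries and with probability at least
$0.99$ it finds $h_0$ of error at most $K\eps$, where $K\ge1$ depends only on
$\gamma$. From now on, $U$ denotes the remaining $m\ge(1-\rho)n$ examples. Let
$\eta=\rho/(9K)$. Choose $k=O_\gamma(d)$ so that any i.i.d.\ sample of size at
least $k$ is $\eta$-faithful for $\cA$ with probability at least $0.99$.

Query $h_0$ for $k$ times. For $t=1,\ldots,T$, where $T=\lceil10B\rceil$, let
$h_t$ minimize $\dist_U(h,h_0)$ among the $h\in\cH$ that are correct on all
counterexamples so far, and query $h_t$ for $k$ times. Output a uniformly
random one of $h_1,\ldots,h_T$. The number of queries is as stated. Write
$A_t=A_{h_t}$.

\emph{Step 1: if $\mu(A_0)\le K\eps$, then with probability at least $0.97$ we
have $\hat\mu(A_t)\le\rho\eps$ for all $t\ge1$.} Since $U$ is independent of
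$h_0$, its points in $A_0$ can be generated as an initial segment of an
i.i.d.\ sequence from $\mu(\cdot\,|A_0)$. Let $m_0=\lceil2K\eps m\rceil$, so
that $k\le m_0\le3K\eps m$. Each of the following events has probability at
least $0.99$:
\begin{itemize}
\item the segment has length at most $m_0$ (by Chebyshev's inequality);
\item the first $m_0$ terms of the sequence are $\eta$-faithful for $\cA$;
\item the $k$ counterexamples to $h_0$ are $\eta$-faithful for $\cA$.
\end{itemize}
Suppose all three hold. Then $\mu(A_t|A_0)\le\eta$, because $A_t$ misses those
counterexamples. By \eqref{eqn:faithful},
$\hat\mu(A_t\cap A_0)\le\frac32\eta m_0/m\le\rho\eps/2$. Now apply
Lemma~\ref{lem:step}.

\emph{Step 2: few sets can hide from $U$.} Call $A\in\cA$ hidden if
$\mu(A)>\eps$ and $\hat\mu(A)\le\rho\eps$. Let $P$ be the largest size of a
family of hidden sets whose pairwise symmetric differences have mass greater
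than $\eps/2$. We show that $\E P\le B$.

For the analysis, draw an independent sample $U'$ of size $K'm$. Here
$K'\ge1/\rho$ is an integer, depending only on $\gamma$, for which $U'$ is
$(\eps/2)$-faithful for $\cA_\triangle$ with probability at least $0.9$. Let
$N=(K'+1)m$. Let $Y$ count the traces of $\cA$ on the $N$ points that contain
at least $(1-\rho)\eps K'm$ points in total and at most $\rho\eps m$ points of
$U$. When $U'$ is faithful, the members of a family as above have distinct
traces, so in particular $P$ is finite. Fix $U$ and such a family of size $P$.
By Chebyshev's inequality, each member contains at least $(1-\rho)\eps K'm$
points of $U'$ with probability at least $0.9$. Hence $\E[Y|U]\ge0.8P$.

To bound $\E Y$, draw the $N$ points first, and let $U$ be a uniformly random
set of $m$ of their positions. A trace $I$ of size at least $(1-\rho)\eps K'm$
has density $|I|/N\ge(1-2\rho)\eps$. By Markov's inequality and Hoeffding's
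comparison of sampling with and without replacement \cite{hoeffding63},
\[
\Pr\big[|I\cap U|\le\rho\eps m\big]
\le\rho^{-\rho\eps m}\,\E\rho^{|I\cap U|}
\le\rho^{-\rho\eps m}\,e^{-(1-\rho)(1-2\rho)\eps m}
\le e^{-(1-\gamma/2)\eps n}~.
\]
The last inequality uses $(1-\rho)n\le m\le n$ and the choice of $\rho$. With
$y=\eps n/d$ large enough,
\[
\tfrac54(eN/d)^d\le\eps^{-d}\big(4(K'+1)y\big)^d
\le\eps^{-d}e^{\gamma\eps n/2}~.
\]
Multiplying the last two bounds gives $\E P\le\frac54\E Y\le B$.

\emph{Step 3: few rounds are bad.} Call round $t$ effective if $\mu(A_t)>\eps$
and its $k$ counterexamples are $\eta$-faithful for $\cA$. If $s$ is effective
and $t>s$, then $\mu(A_t|A_s)\le\eta$, and so
$\mu(A_s\triangle A_t)>\eps/2$. Thus, under the conclusion of Step~1, at most
$P$ rounds are effective. The output can have error greater than $\eps$ only
if $h_0$ is inaccurate, Step~1 fails, the counterexamples of the selected
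round are not faithful, or the selected round is one of at most $P$ effective
rounds. The total probability is at most $0.01+0.03+0.01+\E P/T\le0.15$.
\end{proof}

\subsection*{Lower bounds}

One class gives the lower bounds for both kinds of output. For a prime $q$,
let $X=\F_q^d\times\F_q$, and let $\cH_q$ consist of the functions
\[
h_w(a,b)=1[\langle w,a\rangle=b]~,\qquad w\in\F_q^d~.
\]
Its Littlestone dimension, and hence its VC dimension, is at most $d$. Indeed,
consider the online learner that predicts $1$ only when the equation
$\langle w,a\rangle=b$ is implied by earlier positive examples. Each of its
mistakes lowers the dimension of the affine space of solutions.

We give little or no mass to the positive points of the target, as in lower
bounds for proper PAC learning \cite{bousquet20}. The additional feature of
$\cH_q$ is that a negative counterexample to \emph{any} wrong query reveals as
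little as an unlabeled example.

\begin{theorem}\label{thm:lower}
Suppose that a learner for $\cH_q$ uses $n$ unlabeled examples and at most $Q$
proper queries, and reaches error at most $\eps$ with probability at least
$2/3$ for all $\mu$ and $c$.
\begin{enumerate}
\item[(i)] If its output is proper and $q<1/\eps$, then
\[
n+Q\ge(q-1)\left(d\ln q-\ln\min\{Q+1,q\}-\tfrac12\right).
\]
\item[(ii)] If $d\ge2$ and $17\le q\le1/(4\eps)$, then, for any kind of
output,
\[
n+Q>\tfrac18(q-1)\,d\ln q\qquad\text{or}\qquad Q>\frac{d}{96\,\eps q}~.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\beta=0$ in case (i) and $\beta=4\eps$ in case (ii), so that
$\beta\le1/q$. Let $G_w=h_w^{-1}(1)$. This set has $q^d$ points, and
$|G_v\cap G_w|=q^{d-1}$ for $v\ne w$. Let $\mu_w$ spread mass $\beta$
uniformly on $G_w$ and mass $1-\beta$ uniformly on its complement. Choose $w$
uniformly at random, and take $c=h_w$ and $\mu=\mu_w$.

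A query $h_v$ with $v\ne w$ errs on $G_v\setminus G_w$, which has mass
$(1-\beta)/q$, and on $G_w\setminus G_v$, which has mass $\beta(1-1/q)$. Its
counterexample is therefore positive with a probability $\theta\le\beta q$
that does not depend on $v$ or $w$.

Each permitted output has error at most $\eps$ for at most one value of $w$.
In case (i), this holds because a wrong hypothesis has error $1/q$. In case
(ii), a classifier that is accurate for $w$ equals $1$ on at least $3/4$ of
$G_w$. Under $\mu_v$, each point outside $G_v$ has mass at least $q^{-d-1}$.
So its error for $v\ne w$ is at least $(3/4-1/q)/q\ge2\eps$.

We may therefore view the learner as making guesses $v_1,\ldots,v_{Q+1}$,
namely its queries and the value determined by its output. Success requires
$v_t=w$ for some $t$.

Compare this with a null experiment that does not involve $w$. Its unlabeled
examples are uniform on $X$. It answers a query $h_v$ with probability
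$1-\theta$ by a uniform point of $G_v$ labeled $0$, and with probability
$\theta$ by a uniform point of $X$ labeled $1$. Let $r=q/(q-1)$. Until $w$ is
guessed, the ratio between the true and the null probability of an observation
is at most $r$ for an unlabeled example, at most $r$ for a negative
counterexample, and at most $qr$ for a positive one. In the null experiment,
$\Pr[v_t=w]=q^{-d}$. So the probability that $w$ is guessed, and that at most
$j$ positive counterexamples precede the first correct guess, is at most
\begin{equation}\label{eqn:guess}
\sum_{t=1}^{Q+1}q^{j-d}\,r^{n+t-1}
\le q^{j-d}\,e^{(n+Q)/(q-1)}\,\min\{Q+1,q\}~.
\end{equation}
Here we used $\sum_{i\ge0}r^{-i}=q$ and $\ln r\le1/(q-1)$.

In case (i) there are no positive counterexamples. Take $j=0$ in
\eqref{eqn:guess} and use $\ln(3/2)<1/2$. In case (ii), suppose that both
inequalities fail. By Markov's inequality, more than $d/4$ positive
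counterexamples occur with probability at most
$4\theta Q/d\le16\eps qQ/d\le1/6$. With $j=d/4$, the bound \eqref{eqn:guess}
is at most $q^{1-5d/8}\le17^{-1/4}<1/2$. The probability of success is then
less than $2/3$, a contradiction.
\end{proof}

It remains to show that no amount of unlabeled data removes the term
$d\Lambda$. We adapt the standard argument for counting mistakes on a random
sequence \cite{haussler94}.

\begin{lemma}\label{lem:floor}
For all $d\ge1$, $n\ge0$ and $\eps\le1/2$, we have
$\Qp(d,\eps,n)\ge\Qa(d,\eps,n)\ge\frac d3\ln\frac1{2\eps}-d$.
\end{lemma}
\begin{proof}
Let $\mu$ be uniform on $\{1,\ldots,d\}\times[0,1]$, and let
$h_w(j,x)=1[x\ge w_j]$ for $w\in[0,1]^d$. This class has VC dimension $d$.
Choose the target $w$ uniformly. The unlabeled examples are independent of
$w$, so we condition on them and on the learner's coins. Replace the output by
a hypothesis $h_v$ that is nearest to it under $\mu$. This at most doubles its
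error.

Answer each query by reading an i.i.d.\ labeled stream until the query errs.
Given all points read so far, $w$ is uniform on a box
$I_1\times\cdots\times I_d$. In particular, each query has positive error
almost surely. Let $\Phi=\sum_j\ln(1/|I_j|)$, which is initially $0$. A new
point $(j,x)$ changes $\Phi$ only if $x\in I_j$. In that case its relative
position $u$ in $I_j$ is uniform, and its label is $1$ with probability $u$.
The current query then errs with probability at least $\E\min\{u,1-u\}=1/4$,
and the expected increase in $\Phi$ is
$\E[u\ln\frac1u+(1-u)\ln\frac1{1-u}]=1/2$. Summing over the stream shows that
the final potential of a learner with at most $Q$ queries satisfies
$\E\Phi\le2Q$.

Let $W=\sum_j\ln(1/|v_j-w_j|)$. Given the points read, the expectation of the
$j$-th term is largest when $v_j$ is the midpoint of $I_j$, where it equals
$\ln(1/|I_j|)+1+\ln2$. Hence $\E W\le2Q+2d$. We always have $W\ge0$. On
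success, $\frac1d\sum_j|v_j-w_j|\le2\eps$, and so $W\ge d\ln\frac1{2\eps}$ by
Jensen's inequality. Thus $\frac23d\ln\frac1{2\eps}\le2Q+2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $N_0=d\sqrt{\Lambda/\eps}$ and $M=\max\{n,N_0\}$. The minimum in the
statement equals $d^2\Lambda/(\eps M)$. For the upper bound, apply
Theorem~\ref{thm:any}(ii) with $\alpha=\sqrt{\eps\Lambda}$ if $n\le N_0$.
Otherwise, apply Theorem~\ref{thm:any}(i) with
$\alpha=\max\{\eps,Cd\Lambda/n\}$, which is at most $1/2$ for small $\eps$.

For the lower bound, let $Q=\Qa(d,\eps,n)$. Lemma~\ref{lem:floor} gives
$Q=\Omega(d\Lambda)$. This suffices if $M>d/\eps$, and we are also done if
$Q\ge N_0$. In the remaining case, $n+Q\le2M$ and $M\le d/\eps$. Choose a
prime $q\in[y,2y]$, where $y=100M/(d\Lambda)$. For small $\eps$,
\[
100\,\eps^{-1/4}\le\frac{100}{\sqrt{\eps\Lambda}}\le q
\le\frac{200}{\eps\Lambda}\le\frac1{4\eps}~.
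\]
Hence $\frac18(q-1)d\ln q\ge0.99\,y\,d\Lambda/32>2M$, and
Theorem~\ref{thm:lower}(ii) gives
$Q>d/(96\eps q)=\Omega(d^2\Lambda/(\eps M))$.

(b) In the first case, apply Theorem~\ref{thm:sharp} with $\gamma/2$. Since
$(1-\gamma/2)(1+\gamma)\ge1$, we have $B\le1$, and the bound is $O(d\Lambda)$
for small $\eps$. Lemma~\ref{lem:floor} matches it. In the second case, the
consistent learner gives the upper bound. For the lower bound, let $q$ be the
largest prime below $1/\eps$. By the prime number theorem, $\eps q\to1$. For
small $\eps$, uniformly in $d\ge2$, Theorem~\ref{thm:lower}(i) gives
$n+\Qp\ge(1-\gamma/2)(d-1)\Lambda/\eps$. Thus
$\Qp\ge\gamma d\Lambda/(4\eps)$.

(c) The consistent learner shows that the upper limit is at most $1$. If
$\kappa>0$, Theorem~\ref{thm:sharp} with $\gamma\to0$ shows that it is also at
most $\max\{0,d-\kappa\}$. The lower limit is nonnegative by
Lemma~\ref{lem:floor}. Finally, suppose that $\Qp\le\eps^{-a}$ along a
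sequence $\eps\to0$, for some $0<a<\min\{1,d-\kappa\}$. Then
$n+\Qp=(\kappa+o(1))\Lambda/\eps$. With $q$ as in (b),
Theorem~\ref{thm:lower}(i) requires $n+\Qp\ge(d-a-o(1))\Lambda/\eps$, a
contradiction.
\end{proof}

\subsection*{Classes of finite Littlestone dimension}

For these classes, the same number of unlabeled examples makes the number of
queries independent of $\eps$. We query a hypothesis that is close to a vote,
as \citet{bhatia21} does for a known distribution. The vote is supplied by the
following result.

\begin{fact}[\citet{hanneke21}]\label{fact:vote}
Let $\cH$ have Littlestone dimension $L$, and let $\tau\in(0,1/2)$. There is
an online learner that, before each example, chooses a finitely supported
distribution $\pi_t$ on $\cH$, with the following guarantee. On every sequence
$x_1,x_2,\ldots$ labeled by some $c\in\cH$, there are at most
$O((L/\tau)\log(1/\tau))$ rounds with
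$\Pr_{g\sim\pi_t}[g(x_t)\ne c(x_t)]>\tau$.
\end{fact}

\begin{theorem}\label{thm:ldim}
Let $\cH$ have VC dimension at most $d$ and Littlestone dimension $L\ge1$, and
let $\eps\le1/2$. With $O(d\Lambda/\eps)$ unlabeled examples and $O(L)$ proper
queries, one can find $h\in\cH$ with $\err(h)\le\eps$ with probability at
least $0.99$.
\end{theorem}
\begin{proof}
With probability at least $0.995$, the sample $U$ is $(\eps/12)$-faithful for
$\cA_\cap$. Fix such a $U$, and run the learner of Fact~\ref{fact:vote} with
$\tau=1/24$. In round $t$, query an $h_t\in\cH$ that minimizes
$\E_{g\sim\pi_t}\dist_U(h,g)$, and pass the counterexample to the online
learner. Write $A_t=A_{h_t}$, and suppose that $\mu(A_t)>\eps$. Averaging
\eqref{eqn:identity} over $g\sim\pi_t$ and using \eqref{eqn:faithful} gives
\[
\tfrac12\mu(A_t)\le\hat\mu(A_t)\le2\,\E_g\,\hat\mu(A_t\cap A_g)
\le3\,\E_g\,\mu(A_t\cap A_g)+\eps/4~.
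\]
Hence $\E_g\,\mu(A_g|A_t)\ge1/12$. This is the expected weight of the
hypotheses in $\pi_t$ that err on the counterexample. That weight therefore
exceeds $\tau$ with probability at least $1/24$. By Fact~\ref{fact:vote}, the
expected number of rounds with $\err(h_t)>\eps$ is at most $CL$, however many
rounds are played. Play $\lceil200CL\rceil$ rounds and output one of the
queries at random.
\end{proof}

This learner can replace the initial run of NearestFix in
Theorems~\ref{thm:any}(i) and~\ref{thm:sharp}. Since the VC dimension is at
most $L$, it follows that $(1+\gamma)d\Lambda/\eps$ unlabeled examples and
$O_\gamma(L)$ proper queries suffice for a proper output when $\eps$ is small.
The class $\cH_q$ shows that finite Littlestone dimension does not lower the
threshold.

\paragraph{Remark:} Theorem~\ref{thm:main} concerns the worst case over
realizable binary classes. For proper outputs it locates the threshold with
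its exact leading constant, but in the window $d-1\le\kappa\le d$ it
determines the number of queries only up to a factor $\eps^{-o(1)}$. We have
not treated the more general counterexample generators of \cite{braverman26}.

\end{document}
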